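\documentclass{article}

\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{thmtools,thm-restate}
\usepackage{subcaption,tikz}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\GL}{\mathcal{G}^{\mathcal{L}}}
\newcommand{\Pa}{\mathbf{Pa}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\indep}{\perp\mkern-9.5mu\perp}

\title{One Labeled Edge Makes Causal Imitability Hard}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Whether an expert can be imitated despite latent confounding is easy to decide
from a causal graph. Jamshidi, Akbari and Kiyavash showed that the question
becomes NP-hard once the edges carry labels expressing context-specific
independence (CSI). We give a shorter proof of their theorem. Our reduction adds
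three vertices to the variables of a formula and writes the entire formula on the
edge from the confounder to the action. If the formula is unsatisfiable, copying
the distribution of the action imitates the expert. If it is satisfiable, the
expert can guess a hidden fair bit better than chance, and no imitator can. The
same argument extends to graphs of in-degree at most four with fully specified
labels.
\end{abstract}

\section{Introduction}

An imitator tries to attain an expert's reward by learning from demonstrations.
This can be impossible when the expert acts on information that the
demonstrations do not record. For instance, suppose that a technician chooses
which of two pumps to service ($X$), and is rewarded ($Y$) for choosing the faulty
one ($U$). The technician consults a gauge, whereas the imitator sees only a log
of operating conditions ($\W$) that are unrelated to the fault. The causal graph
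is shown in Figure~\ref{fig:edge}. Suppose also that the manual lists combinations
of conditions under which the gauge is switched off. Each entry of this list is a
\emph{context-specific independence} (CSI) relation \cite{boutilier}: under those
conditions, $X$ is independent of $U$. If the entries cover every situation, the
technician has no advantage. If they miss even one, the technician may outperform
every imitator. To decide imitability, one must therefore decide whether a list of
partial assignments covers all assignments, which is the unsatisfiability problem.

Zhang, Kumor and Bareinboim \cite{zhang} formalized imitability and characterized
it for graphs without CSIs. Jamshidi, Akbari and Kiyavash \cite{jamshidi} extended
the problem to the labeled graphs of Pensar et al.\ \cite{pensar} and proved that
it is NP-hard. Theirs is the only earlier proof we know of. It draws on the
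hardness proof of Tikka, Hyttinen and Karvanen \cite{tikka} for causal effect
identification; see \cite{corander} for the related implication problem for CSIs.
The reduction in \cite{jamshidi} connects the confounder to the reward by a path
with one latent vertex per clause. One direction is proved with an intervention
vertex, d-separation in each context, and the contraction property. The other puts
extra probability on a satisfying assignment and bounds the reward of an arbitrary
policy by a case analysis.

We show that the example above already yields a proof, and that it needs none of
these steps. We keep two ideas from \cite{jamshidi}: a clause is represented by
the contexts that falsify it, and the reward tests two bits for equality. Our
expert computes the conjunction of the formula with a new variable. This is a
familiar device for showing that it is hard to tell whether a formula depends on a
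variable, a problem studied by Lang, Liberatore and Marquis \cite{lang}. Our
contribution is to put all the clauses on one edge \emph{into the action}. They
then constrain only the mechanism that the imitator replaces, so the formula plays
no part in the imitator's reward.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:imit} states the
theorem, describes the reduction, and extends it to bounded in-degree.
Appendix~\ref{apx:proofs} contains the proofs, which use only elementary
probability and the NP-hardness of 3-SAT \cite{karp}.

\begin{figure}[t]
\centering
\tikzset{obs/.style={draw,circle,minimum size=8mm,inner sep=0pt},
         lat/.style={obs,dashed}}
\begin{subfigure}[b]{0.42\textwidth}
\centering
\begin{tikzpicture}[>=stealth]
  \node[obs] (W) at (-1.7,0) {$\W$};
  \node[obs] (X) at (0,0) {$X$};
  \node[lat] (Y) at (2.4,0) {$Y$};
  \node[lat] (U) at (1.2,1.9) {$U$};
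  \draw[->] (W) -- (X);
  \draw[->] (X) -- (Y);
  \draw[->] (U) -- (Y);
  \draw[->] (U) -- node[left] {\small $\ell_1,\dots,\ell_m$} (X);
\end{tikzpicture}
\caption{one labeled edge}\label{fig:edge}
\end{subfigure}\hfill
\begin{subfigure}[b]{0.55\textwidth}
\centering
\begin{tikzpicture}[>=stealth]
  \node[lat] (U) at (0,0) {$U$};
  \node[lat] (S) at (1.6,0) {$S_1$};
  \node (D) at (3.2,0) {$\cdots$};
  \node[obs] (X) at (4.8,0) {$X$};
  \node[lat] (Y) at (6.3,0) {$Y$};
  \node[obs] (W) at (3.2,-1.3) {$\W$};
  \draw[->] (U) -- node[below] {\small $\ell_1$} (S);
  \draw[->] (S) -- node[above] {\small $\ell_2$} (D);
  \draw[->] (D) -- node[above] {\small $\ell_m$} (X);
  \draw[->] (X) -- (Y);
  \draw[->] (U) to[bend left=32] (Y);
  \draw[->] (W) -- (S);
  \draw[->] (W) -- (D);
  \draw[->] (W) -- (X);
\end{tikzpicture}
\caption{the same edge, subdivided}\label{fig:path}
\end{subfigure}
\caption{The graphs for (a) Theorem~\ref{thm:hard} and (b)
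Proposition~\ref{prp:degree}. Dashed vertices are latent. The node $\W$ stands for
$k$ separate binary vertices without parents.}
\end{figure}

\section{Preliminaries}\label{sec:prelim}

Capital letters are variables, lowercase letters are their values, and boldface
indicates a set. We write $\Pa(V)$ for the parents of $V$ in a directed acyclic
graph (DAG). A set $\mathbf{O}$ of vertices is observed, and the others are
latent. A structural causal model (SCM) \cite{pearl} over the DAG generates each
vertex from its parents and a noise variable. Every confounder is drawn as a
vertex, so the noise variables are mutually independent. In particular, so are the
vertices without parents.

We write $A\indep B\mid\mathbf{r}$ if $A$ and $B$ are independent given
$\mathbf{R}=\mathbf{r}$; this is vacuous when $P(\mathbf{r})=0$. A \emph{labeled
DAG} (LDAG) $\GL$ is a DAG with a possibly empty list of labels on each edge. A
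\emph{label} $\ell$ on $A\to B$ assigns values to some of the other parents of
$B$, and declares the edge absent whenever they take those values. Thus an SCM
over the DAG is \emph{compatible} with $\GL$ if, for every such label,
\begin{equation}\label{eq:label}
  A\indep B\mid\mathbf{r}
  \qquad\text{for every realization $\mathbf{r}$ of $\Pa(B)\setminus\{A\}$
  that extends $\ell$.}
\end{equation}
The parents that $\ell$ omits are those marked by the wildcard $*$ in
\cite{pensar,tikka}. The reduction in \cite{jamshidi} uses labels in the same way:
an edge is absent under all assignments that falsify a given clause. We call
$\ell$ \emph{full} if it omits no parent other than $A$, in which case
\eqref{eq:label} is just $A\indep B\mid\ell$.

\section{Imitability}\label{sec:imit}

An instance specifies an observed action $X$, a latent reward $Y$, and a set
$\Pa^\Pi$ of observed non-descendants of $X$. The policy space $\Pi$ consists of
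all conditional distributions $\pi(X\mid\Pa^\Pi)$. The intervention $do(\pi)$
draws $X$ from $\pi$ using fresh randomness and leaves all other mechanisms
unchanged.

\begin{definition}[Imitability \cite{zhang,jamshidi}]
The reward distribution $P(y)$ is \emph{imitable} w.r.t.\
$\langle\GL,\Pi\rangle$ if every SCM compatible with $\GL$ admits a policy
$\pi\in\Pi$, determined by $P(\mathbf{O})$ alone, with $P(y\mid do(\pi))=P(y)$ for
all $y$.
\end{definition}

\subsection{Hardness with one labeled edge}\label{sec:edge}

The first assertion below is the hardness theorem of
\cite[Section~3.1]{jamshidi}.

\begin{restatable}{theorem}{thmhard}\label{thm:hard}
It is NP-hard to decide, on input $\langle\GL,\Pi\rangle$, whether $P(y)$ is
imitable. This holds even when all variables are binary, only two are latent, and
only one edge is labeled.
\end{restatable}

As in \cite{jamshidi}, satisfiable formulas are mapped to non-imitable instances.
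Both proofs therefore give NP-hardness under Turing reductions, and coNP-hardness
under many-one reductions.

Let $F=F_1\wedge\dots\wedge F_m$ be a 3-SAT formula in the variables
$\W=\{W_1,\dots,W_k\}$, viewed as a function with values in $\{0,1\}$. We may
assume that no clause mentions a variable twice. Then exactly one assignment
$\ell_i$ to the variables of $F_i$ falsifies $F_i$, and
\begin{equation}\label{eq:cover}
  F(\w)=0\quad\Longleftrightarrow\quad\w\text{ extends some }\ell_i.
\end{equation}
We build the LDAG of Figure~\ref{fig:edge}, whose edges are
\begin{equation}\label{eq:graph}
  U\xrightarrow{\;\ell_1,\dots,\ell_m\;}X,\qquad U\to Y,\qquad X\to Y,\qquad
  W_j\to X\quad(1\le j\le k).
\end{equation}
Only $U$ and $Y$ are latent, and $\Pa^\Pi=\W$. Appendix~\ref{apx:proofs} shows
that this instance is imitable exactly when $F$ is unsatisfiable.

\subsection{Hardness with bounded in-degree}

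In \eqref{eq:graph} the action has many parents, the labels use wildcards, and an
edge may be absent in every context, which the regularity convention of
\cite{pensar,tikka} excludes. The argument does not depend on any of these
features.

\begin{restatable}{proposition}{prpdegree}\label{prp:degree}
Deciding imitability is also NP-hard for LDAGs over binary variables in which
every vertex has at most four parents, every edge has at most one label, and every
label is full.
\end{restatable}

To obtain this variant, we subdivide the labeled edge so that each piece receives
one label (Figure~\ref{fig:path}). The result is the clause path of
\cite{jamshidi}, now leading to the action instead of the reward. The proof of
Theorem~\ref{thm:hard} does not use it.

\section{Conclusion}

The hardness of imitability under CSIs is already present in the question of
whether the labels on one confounding edge cover all contexts. In our instances
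the variables appearing in labels have no parents and are all visible to the
imitator. The instances thus belong to the class for which \cite{jamshidi} gives
an algorithm that enumerates the contexts, and no polynomial-time algorithm for
that class exists unless $\mathrm{P}=\mathrm{NP}$.

\appendix
\section{Technical Proofs}\label{apx:proofs}

\thmhard*

\begin{proof}
The instance \eqref{eq:graph} is computable from $F$ in polynomial time. We show
that it is imitable if and only if $F$ is unsatisfiable.

\medskip\noindent\textbf{Only if part.}
Suppose that $F$ is satisfiable. Let $U,W_1,\dots,W_k$ be independent fair bits,
and set
\[
  X=U\cdot F(\W),\qquad Y=\mathbf{1}\{X=U\}.
\]
This SCM is compatible, because $X$ is constantly $0$ when $\W$ extends a label.
The expert has $X=U$ whenever $U=0$ or $F(\W)=1$, so $P(Y=1)>\frac12$. Under any
policy $\pi$, the action depends only on $\W$ and fresh randomness, and so is
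independent of the fair bit $U$. Hence $P(Y=1\mid do(\pi))=\frac12$, and $P(y)$ is
not imitable.

\medskip\noindent\textbf{If part.}
Suppose that $F$ is unsatisfiable, and take any compatible SCM. By
\eqref{eq:label} and \eqref{eq:cover}, $U\indep X\mid\w$ for every $\w$. Also
$U\indep\W$, as these vertices have no parents. Summing over the $\w$ of positive
probability gives
\[
  P(u,x)=\sum_{\w}P(\w)\,P(u\mid\w)\,P(x\mid\w)=P(u)\,P(x).
\]
The policy $\pi(x\mid\w)=P(x)$, which is determined by $P(\mathbf{O})$, gives
$(U,X)$ this same joint distribution. Since $Y$ is generated from $(U,X)$ and its
own independent noise, $P(y\mid do(\pi))=P(y)$.
\end{proof}

\prpdegree*

\begin{proof}
In \eqref{eq:graph}, replace the edges into $X$ by a path
$U=S_0\to S_1\to\dots\to S_m=X$ with latent binary inner vertices. For each
$i\ge1$, make the variables of $F_i$ parents of $S_i$, and label
$S_{i-1}\to S_i$ with $\ell_i$. This LDAG has the required form. The preceding
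proof used only two facts about how the expert generates $X$, and we check that
both still hold.

First, compatible mechanisms can realize $X=U\cdot F(\W)$. Indeed, take
$S_i=S_{i-1}\cdot F_i(\W)$, which is constantly $0$ in the context $\ell_i$.

Second, every compatible SCM has $U\indep X\mid\w$ whenever $F(\w)=0$. To see this,
let $P(\w)>0$ and let $\w$ extend $\ell_i$. Given $\W=\w$, the sequence
$S_0,\dots,S_m$ is a Markov chain. From any state $s_{i-1}$ of positive
probability, its $i$th transition is
$P(s_i\mid s_{i-1},\ell_i)=P(s_i\mid\ell_i)$, by \eqref{eq:label}. This does not
depend on $s_{i-1}$, so $S_m$ is independent of $S_0$ given $\w$.
\end{proof}

\end{document}
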